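# The Price of an Adaptive Adversary for Online Shortest Paths in Directed Acyclic Graphs with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the worst directed acyclic graph (DAG) of a given size, the minimax regret of bandit shortest paths is the same, up to logarithms, for i.i.d. losses, oblivious adversaries and adaptive adversaries. We ask whether this holds graph by graph, and show that it does not. We construct series-parallel DAGs with $m$ edges on which an adaptive adversary forces $m^{\Omega(1)}$ times more regret than an oblivious one, at every horizon $T\ge m^2$.

The gap is governed by the depth to which parallel compositions are nested. At depth $h$ it can be as large as $(\log m/h)^{\Omega(h)}$. Conversely, on every series-parallel DAG of depth $h$, i.i.d. losses come within a factor $(\log m)^{O(h)}$ of adaptive adversaries at long horizons. The learner estimates the length of a shortest path without locating the path, by recursively applying a Chebyshev approximation of OR. As an application, both results hold for extensive-form games in which the learner moves at most $h$ times.

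## 1 Introduction

In the online shortest path problem, a learner picks a source-to-sink path of a DAG $G=(V,E)$ in each of $T$ rounds. It is told only the total loss of that path, a number in $[-1,1]$. Its regret compares its cumulative loss with that of the best member of the set $\mathcal X$ of all paths. The losses may be i.i.d., written down in advance by an *oblivious* adversary, or chosen by an *adaptive* adversary who watches the learner's past paths.

Awerbuch and Kleinberg [2] gave a regret bound polynomial in $|E|$. Bubeck, Cesa-Bianchi and Kakade [6] reached $O(\sqrt{|E|T\log|\mathcal X|})$ against oblivious adversaries, and Zimmert and Lattimore [20] obtained the same rate against adaptive ones. Maiti, Fan, Jamieson, Ratliff and Farina [12] then attained this rate in polynomial time, up to logarithms.

The last paper also proves nearly matching lower bounds, both for the worst graph of a given size and for every multi-task bandit. These lower bounds use i.i.d. losses, so on these graphs watching the learner is worth at most logarithmic factors. The largest gap we know of on any DAG is the factor $\sqrt{\log m}$ on $m$ parallel edges [1, 3]. Appendix A discusses further related work. We study the following question:

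> *On a given DAG, how much more regret can an adaptive adversary force than an oblivious one, and which feature of the graph decides this?*

### 1.1 Contributions and Techniques

We show that the gap can be polynomial in the number of edges, and that on series-parallel graphs its largest value is controlled by nesting depth. In particular, the largest long-horizon gap at depth $2\le h\le(\log m)^{0.99}$ is $(\log m)^{\Theta(h)}$.

| Graphs with at most $m$ edges | Adaptive regret / oblivious regret | Reference |
|---|---|---|
| $m$ parallel edges (depth 1) | order $\sqrt{\log m}$ | [1, 3] |
| Multi-task bandits (depth 1) | at most logarithmic factors | [12] |
| Some series-parallel DAG of depth $h$ | at least $(\log m/h)^{h/500}$ | **Corollary 10** |
| Every series-parallel DAG of depth $h$ | at most $(C\log m)^{h+3}$ | **Theorem 15** |
| Some series-parallel DAG | at least $m^{\Omega(1)}$ | **Corollary 10** |

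*Table 1: Ratios of minimax regrets on the same graph, at long horizons.*

Our graph consists of many parallel copies of a graph $H$. An adaptive adversary can cancel whatever the learner has learned, so the learner pays for learning every copy. Against an oblivious adversary, the learner need only estimate how good each copy is and then learn one of them. This screening idea is due to Maiti, Xu and Jamieson [13], who used it for best-arm identification on a union of Euclidean balls, where the optimal value is a Euclidean norm. It does not carry over directly to paths: on the hypercube, estimating the optimal value saves only a logarithmic factor [14].

The upper bound has three steps.

1. We estimate the minimum of $k$ values with small bias by measuring only about $\sqrt k$ of them accurately. The variance is huge, but a long series of such gadgets averages it away. The estimator can be nested, so a constant saving per level becomes polynomial.
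2. We turn value estimates into a learner for short horizons.
3. We reduce long horizons to that learner by a linear map that reroutes paths around parts of the graph that currently look bad.

For the converse, we nest moment-matching priors in the same recursive way.

Our polynomial exponent is very small. The learner is efficient at short horizons, while at long horizons we prove only that it exists.

## 2 Preliminaries

We identify paths with vectors in $\{0,1\}^E$ and call the points of $\mathrm{co}(\mathcal X)$ *flows*. Parallel edges are allowed, since subdividing them does not change the game. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $\ell_t=\langle x_t,y_t\rangle$.

**Assumption 1.** Every loss vector is *admissible*: $|\langle x,y_t\rangle|\le1$ for all $x\in\mathcal X$.

Let $R_T(x)=\sum_t\langle x_t-x,y_t\rangle$. We write $\mathfrak R^{\rm iid}_T\le\mathfrak R^{\rm ob}_T\le\mathfrak R^{\rm ad}_T$ for the minimax values of $\mathbb E\max_xR_T(x)$ against the three kinds of adversary.

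**Series-parallel graphs.** An *option* is a single edge or a series composition of one or more forks. A *fork* is a parallel composition of two or more options. Every two-terminal series-parallel DAG becomes an option after contracting edges that lie in series with something else, and this does not change the game. The *depth* is the largest number of nested forks. Define
$$\Psi(\text{edge})=1,\qquad \Psi(\text{fork})=\Big(\sum_{\text{its options }c}\Psi(c)^2\Big)^{1/2},\qquad \Psi(\text{option})=\sum_{\text{its forks }v}\Psi(v).$$

A *route* across an option or fork $F$ is a path between its terminals, and $\mathrm{val}_F(y)$ is the least loss of a route. We can shift all route losses by a constant by adding it to the edges of $F$ that leave its source. For a flow $x$, let $x|_F$ be its restriction to $F$ and $x[F]$ the flow through $F$. Both are linear in $x$.

To *sample from a flow* $q$, at each fork $v$ that is entered we independently take option $c$ with probability $q[c]/q[v]$. The resulting path has mean $q$.

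**Gaussian queries.** A query of *precision* $\rho$ at a route $x$ returns $\langle x,y\rangle+\mathcal N(0,1/\rho)$ with fresh noise. In this auxiliary model $y$ is fixed and need not be admissible.

**Known results.** We use the following.

- **(F1)** [6] On any DAG, $\mathfrak R_T^{\rm ob}\le C\sqrt{|E|T\ln|\mathcal X|}$.
- **(F2)** [8, Theorem 2.2] With $n$ experts, $B$ rounds and gains in $[0,\Lambda]$, the weight vectors of Hedge have regret at most $\Lambda\sqrt{B\ln n}$ on every gain sequence.
- **(F3)** [11, Theorem 1] With finitely many actions and bounded losses, the minimax regret against oblivious adversaries equals the supremum of the optimal Bayesian regret over finitely supported priors on loss sequences.

**General notations.** The letter $C$ denotes absolute constants, $\log$ is base 2, and $a_+=\max(a,0)$. The *coin* of an observed loss $\ell$ is a random sign with mean $\ell/2$, drawn by the learner.

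## 3 Separating the Two Adversaries on a DAG

Let $k$ be a sufficiently large power of $2^{100}$, let $M=2^k$, and let $d\ge1$. Let $H_0$ be an edge. Let $H_i$ be a series of $M$ forks, each consisting of $k$ copies of $H_{i-1}$. Put
$$L=M^d,\qquad w=k^d,\qquad s=w^{1/100},\qquad n=s^{28},\qquad W=nw.$$

Our graph $G=G_{k,d}$ is the option with a single fork, which consists of $n$ copies of $H_d$, called *branches*. It has depth $h=d+1$ and $LW$ edges. Every path has $L$ edges, and $\Psi:=\Psi(G)=L\sqrt W$. There are at most $2LW$ options, of which each path uses at most $2L$. Moreover,
$$h\le s,\qquad \ln k,\ \ln n\le Cs,\qquad \ln|\mathcal X|\le 2L\ln k+\ln n\le CsL.$$

Let $\mu$ be the flow that splits equally at every fork. Throughout this section $T\ge\Psi^2$ and $R:=\Psi\sqrt T$. We show that the adaptive regret is $\Omega(R)$ and the oblivious regret is $O(R/s)$.

### 3.1 The Adaptive Lower Bound

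**Lemma 1.** $\mathfrak R^{\rm ad}_T(G)\ge R/20$.

*Proof.* Pair up the parallel edges of each innermost fork, and mark one edge in each of the $LW/2$ pairs. Give each pair $i$ an independent uniform sign $\xi_i$. Let $m_{t,i}$ be its posterior mean given the paths and observed losses before round $t$.

Put $\varepsilon=\frac15\sqrt{W/T}$. In round $t$, give the marked edge of pair $i$ mean loss $\varepsilon(\xi_i-m_{t,i})$, and all other edges mean loss zero. Path means lie in $[-\frac25,\frac25]$, and Lemma B.1 realizes them with path losses $\pm1$. Given the history, $x_t$ is independent of $\xi$. Hence the learner's expected loss is zero.

Let $N_i$ count the plays of marked edge $i$. On a fixed history, flipping $\xi_i$ changes the mean observation by $2\varepsilon$ if that edge is played, and not at all otherwise. Each such play adds at most $\frac43(2\varepsilon)^2$ to the KL divergence. Now $\mathbb E|m_{t,i}|$ is the total variation distance between the laws of the history given $\xi_i=1$ and given $\xi_i=-1$. Convexity and Pinsker's inequality therefore give
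$$\mathbb E|m_{t,i}|\le\sqrt{\tfrac83\varepsilon^2\,\mathbb EN_i}.$$
Since $\sum_iN_i\le LT$, the average of this bound over $i$ is at most $\sqrt{16/75}<\frac12$.

For the comparator, sample a path from $\mu$, and in each pair that it visits use the marked edge exactly when $\xi_i=-1$. Its expected loss in round $t$ is
$$\frac{2\varepsilon}W\sum_i\mathbb E\Big[\frac{1-\xi_i}2(\xi_i-m_{t,i})\Big]=-\frac\varepsilon W\sum_i(1-\mathbb Em_{t,i}^2)\le-\frac{\varepsilon L}4 .$$
Summing over $t$ gives the claim. ∎

The comparator is drawn before play starts, so the bound also holds for pseudo-regret.

### 3.2 Estimating the Length of a Shortest Path

A *design* is a list of Gaussian queries with fixed precisions and random routes, all drawn before any answer is seen. Its *cost* is its total precision and its *size* is its number of queries. A *scheme* for $H$ is a design together with an estimate of $\mathrm{val}_H(y)$ whose mean squared error is at most 1 for every real vector $y$. Applying a scheme to $y/\epsilon$ gives mean squared error $\epsilon^2$ at $\epsilon^{-2}$ times the cost.

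**Lemma 2.** Suppose $H$ has a scheme of cost $\kappa$ and size $Q$, and let $v$ be a fork of $k$ copies of $H$. There is a design on $v$ of cost at most $C\sqrt k\log^2k\cdot\kappa$ and size at most $Ck\log k\cdot Q$, with an estimate $Z$ such that, for every $y$,
$$|\mathbb EZ-\mathrm{val}_v(y)|\le4,\qquad \operatorname{Var}Z\le M.$$

*Proof.* Let $V_b$ be the value of copy $b$, and let $V_*=\min_bV_b$. Lemma B.3 gives coarse estimates $U_b$ with $\mathbb E\max_b|U_b-V_b|^2\le k$, at total cost $C\kappa\log k$. It also gives fine estimates $F_b$ with $\mathbb E\max_b|F_b-V_b|^2\le1$, at cost $C\kappa\log k$ each.

We compute every $U_b$. We compute $F_b$ only for $b$ in an independent uniform set $J$ of size $r=\lceil\sqrt k\log(2k)\rceil$. The other $F_b$ appear only in the analysis. This has the stated cost and size.

Put $U=\min_bU_b$ and $F=\min_bF_b$. Clipping $F$ to $[U-k,U+k]$ gives
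$$\bar F=U+k-\int_{U-k}^{U+k}\mathbb 1[\exists b:F_b\le z]\,dz .$$
Since $(a-k)_+\le a^2/(4k)$,
$$\mathbb E|\bar F-V_*|\le\mathbb E|F-V_*|+\mathbb E(|U-V_*|-k)_+\le\tfrac54 .$$

Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$, and set
$$f(j)=1-\mathsf T_r\Big(\frac{k-j}{k-1}\Big)\Big/\mathsf T_r\Big(\frac k{k-1}\Big).$$
The denominator is at least $\frac12(1+k^{-1/2})^r\ge k$. Thus $f(0)=0$, and $|f(j)-1|\le1/k$ for $1\le j\le k$. For $u\in\{0,1\}^k$, expand
$$f\Big(\sum_bu_b\Big)=\sum_{|I|\le r}c_I\prod_{b\in I}u_b,\qquad\text{and put}\qquad \hat f(u)=\sum_{I\subseteq J}\frac{c_I\prod_{b\in I}u_b}{\mathbb P(I\subseteq J)} .$$
Then $\hat f(u)$ reads only the coordinates in $J$, and its mean is $f(\sum_bu_b)$. Möbius inversion gives $|c_I|\le2^{r+1}$, so $|\hat f|\le2(4k)^r$. Define
$$Z=U+k-\int_{U-k}^{U+k}\hat f\big((\mathbb 1[F_b\le z])_b\big)\,dz .$$
Its average over $J$ is within 2 of $\bar F$, which proves the bias bound. Also $|Z-U|\le k+4k(4k)^r$. Hence $\mathbb E(Z-V_*)^2\le2^{O(\sqrt k\log^2k)}\le M$ for large $k$. ∎

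**Lemma 3.** $H_d$ has a scheme of cost at most $L^2w^{3/5}$ and size at most $Lw^2$.

*Proof.* An edge has a scheme of cost 1 and size 1. Suppose $H_{i-1}$ has one of cost $\kappa\ge1$ and size $Q$. Draw the designs of Lemma 2 independently for the $M$ forks of $H_i$. Write $x_{a,j}$ for the $j$-th route in fork $a$, and $\rho_j$ for its precision. We run all $M$ designs together at four times the cost of one.

Fix a route $o_a$ in each fork. Take $M$ columns of a Hadamard matrix $S$ of order $2M$, all orthogonal to the all-ones vector. For each $j$ and each row $l$, query with precision $2\rho_j/M$ the route that uses $x_{a,j}$ in fork $a$ if $S_{la}=1$, and $o_a$ otherwise. Call the answer $O_{jl}$. Given the designs, the statistics
$$\frac1M\sum_lS_{la}O_{jl}$$
are independent Gaussians with means $\langle x_{a,j}-o_a,y\rangle$ and variances $1/\rho_j$.

These are the answers that Lemma 2 requires for the route losses of fork $a$ shifted by $-\langle o_a,y\rangle$. We thus obtain independent estimates $Z_a$ of $\mathrm{val}_a(y)-\langle o_a,y\rangle$. Add their sum to the answer of one query of precision 1 at the concatenation of the $o_a$. The result estimates $\mathrm{val}_{H_i}(y)$ with mean squared error at most $1+16M^2+M^2$.

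After rescaling, we have a scheme of cost at most $C\sqrt k\log^2k\cdot M^2\kappa\le k^{3/5}M^2\kappa$ and size at most $Mk^2Q$. Induction completes the proof. ∎

### 3.3 The Case of Short Horizons

By appending zero losses, which at most doubles $T$, assume that $s^{37}$ divides $T$. Set
$$B=s^{25},\quad\gamma=s^{-12},\quad\tau=T/B,\quad N=\gamma\tau,\quad\bar\lambda=s^{11}R/T,\quad\Lambda=5\bar\lambda\tau .$$
Split time into $B$ blocks of length $\tau$. For a fixed loss sequence, let $Y_b$ be its sum over block $b$, and let $V_{bj}$ be the value of branch $j$ under $Y_b$.

**Lemma 4.** One can draw $N$ paths in advance, play them in uniformly random distinct rounds of block $b$, and output estimates $(\hat V_{bj})_{j\le n}$ with the following property. Their law is within total variation $2\gamma$ of a law under which
$$\mathbb E\max_j|\hat V_{bj}-V_{bj}|\le CR/(sB).$$

*Proof.* Apply Lemmas 3 and B.3 to the $n$ branches and the vector $Y_b/(2\tau)$, with accuracy $\epsilon$. This requires $Q\le Lw^3$ Gaussian queries, of total precision at most $Cn\ln n\cdot L^2w^{3/5}/\epsilon^2\le C\Psi^2s^{-39}/\epsilon^2$.

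Suppose first that independent coins with the correct means were available. By Lemma B.4, we could answer all the queries, except with probability $\gamma$, using a preassigned supply of
$$C\Psi^2s^{-39}/\epsilon^2+CQ\ln(Q/\gamma)$$
coins. For large $k$ the second term is at most $L^2/2\le N/2$. The first is at most $N/2$ when $\epsilon=C\Psi/(s\sqrt T)$, because $N=Ts^{-37}$. Pad the list to exactly $N$ plays.

By Lemma B.5, using the coins of the observed losses instead costs a further $\gamma$ in total variation. Finally, multiply the estimates by $2\tau$. ∎

**Algorithm 1.** In each block $b$:

1. Draw a branch $J_b$ from the current Hedge weights.
2. Run the procedure of Lemma 4 with fresh randomness.
3. In the other rounds of the block, run a fresh copy of the learner (F1) on branch $J_b$.
4. Give Hedge the gains $\hat g_{bj}=\min\{\Lambda,\ \max_l\hat V_{bl}-\hat V_{bj}\}$.

Let $\bar q$ be the expected average of the $N$ paths of Lemma 4. Let $\mathcal Q$ consist of $\bar q$ and one fixed path from each branch. Define the *excess* of a path $x$ by
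$$\mathrm{Ex}(x)=\sum_b\max_{q\in\mathcal Q}\big(\langle q-x,Y_b\rangle-\Lambda\big)_+ .$$

**Lemma 5.** For every fixed admissible sequence and every path $x$, Algorithm 1 satisfies
$$\mathbb ER_T(x)\le CR/s+\mathrm{Ex}(x).$$

*Proof.* The query rounds are uniform and independent of $J_b$. Compare the learner in step 3 with the best path of branch $J_b$ under $Y_b$. By (F1), the expected loss in block $b$ is at most
$$\gamma\langle\bar q,Y_b\rangle+(1-\gamma)\mathbb EV_{bJ_b}+CL\sqrt{ws\tau}.$$
Over all blocks, the last term sums to $CR\sqrt{sB/n}=CR/s$. Also $\sum_b\langle\bar q-x,Y_b\rangle\le B\Lambda+\mathrm{Ex}(x)$, and $\gamma B\Lambda=5R/s$.

Put $r_b=\max_lV_{bl}$ and $g_{bj}=\min\{\Lambda,r_b-V_{bj}\}$. If $x$ lies in branch $j$, then
$$V_{bJ_b}-\langle x,Y_b\rangle\le g_{bj}-g_{bJ_b}+(r_b-\langle x,Y_b\rangle-\Lambda)_+ .$$
The last terms sum to at most $\mathrm{Ex}(x)$, because $r_b\le\max_{q\in\mathcal Q}\langle q,Y_b\rangle$. Lemma 4 gives $\mathbb E\|\hat g_b-g_b\|_\infty\le CR/(sB)+2\gamma\Lambda$. By (F2),
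$$\mathbb E\sum_b(g_{bj}-g_{bJ_b})\le\Lambda\sqrt{B\ln n}+CR/s+4\gamma B\Lambda\le CR/s .$$
The excess enters once with weight $\gamma$ and once with weight $1-\gamma$, which proves the claim. ∎

If $T\le s^{22}\Psi^2$, then $\bar\lambda\ge1$ and the excess vanishes. Algorithm 1 then has regret $O(R/s)$.

### 3.4 Removing the Restriction on the Horizon

Now suppose $\bar\lambda<1$. By (F3), it suffices to handle a known, finitely supported prior on $y=(y_1,\dots,y_T)$. Let $x^*$ be a best path for $y$. Set
$$\lambda=s^7R/T,\qquad\delta_1=s^{-2},\qquad\delta_2=s^{-9}.$$

**The rerouting map.** Fix a forecast $p\in\mathbb R^E$. For an option $c$ of a fork $v$, let $\Delta_c=\mathrm{val}_c(p)-\mathrm{val}_v(p)$. Let $g_c$ be a $p$-shortest route across $v$, and let $|c|$ be the number of edges on a route across $c$. Call $c$ *bad* if $\Delta_c>\lambda|c|/L$, and let $\mathcal D$ be the set of maximal bad options. Define
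$$Ax=x+\sum_{c\in\mathcal D}\big(x[c]g_c-x|_c\big),\qquad\alpha(x)=\frac1L\sum_{c\in\mathcal D}x[c]\,|c|\in[0,1].$$

**Lemma 6.** The linear map $A$ sends paths to paths. For every flow $x$,
$$0\le\langle Ax,p\rangle-\mathrm{val}_G(p)\le h\lambda,\qquad\langle Ax-x,p\rangle\le-\lambda\alpha(x).$$

*Proof.* By linearity, assume that $x$ is a path. The map replaces disjoint segments of $x$ by routes with the same endpoints. Each replacement saves at least $\Delta_c$, which gives the second claim.

Every path $u$ satisfies $\langle u,p\rangle-\mathrm{val}_G(p)=\sum_{c\ne G}u[c]\Delta_c$, by telescoping. The path $Ax$ uses no bad option. For each of the $h$ types $H_0,\dots,H_d$, the options of that type that it uses have total length $L$. This gives the first claim. ∎

**Algorithm 2.** Let $\mathcal F_t$ record the types of the first $t$ rounds, defined below, together with the sampled paths, signs and coins $\omega$ of the exploration rounds among them. Put
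$$p_t=\mathbb E[y_t\mid\mathcal F_{t-1}],\qquad q_t=\mathbb E[x^*\mid\mathcal F_{t-1}].$$
Build $A_t$ and $\mathcal D_t$ from $p_t$, and let $\alpha_t=\alpha(q_t)$. Round $t$ independently has one of three types.

- *Posterior exploration*, with probability $\delta_1$. Sample $x$ from $q_t$, and draw independent uniform signs $\sigma_c$ for $c\in\mathcal D_t$. Play $x$, rerouting only the options with $\sigma_c=1$.
- *Uniform exploration*, with probability $\delta_2$. Sample $x$ from $\mu$ and play $A_tx$.
- *Main*, otherwise. Play $A_tu_t$, where $u_t$ is the path proposed by Algorithm 1.

Algorithm 1 receives the observed loss in main rounds, and zero in the others. It therefore faces the admissible sequence $\tilde y_t=\mathbb 1[t\text{ is main}]A_t^\top y_t$. Because $\mathcal F_t$ ignores the feedback of main rounds, **the pair $(\tilde y,x^*)$ is independent of the randomness of Algorithm 1**. Lemma 5 applies conditionally on this pair.

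Define
$$\Gamma_t^\pm=\mathbb E\big[\langle(A_t\pm I)(x^*-q_t),y_t\rangle\mid\mathcal F_{t-1}\big].$$
The next two lemmas are proved in Appendix C.

**Lemma 7.** For every $\eta>0$,
$$\mathbb E\sum_t|\Gamma_t^+|\le\frac{30\Psi}\eta+\frac{8\eta\Psi T}{\delta_1},\qquad \mathbb E\sum_t|\Gamma_t^-|\le\frac{30\Psi}\eta+\frac{8\eta\Psi}{\delta_1}\mathbb E\sum_t\sqrt{\alpha_t}.$$

**Lemma 8.** For the sequence $\tilde y$, we have $\mathbb E\,\mathrm{Ex}(x^*)\le CR/s$.

Together they give our first theorem.

**Theorem 9.** On $G_{k,d}$, for every $T\ge\Psi^2$,
$$\mathfrak R_T^{\rm ad}\ge\tfrac1{20}\Psi\sqrt T,\qquad \mathfrak R_T^{\rm ob}\le Ck^{-d/100}\,\Psi\sqrt T.$$

*Proof.* It remains to bound the Bayesian regret of Algorithm 2. Let $\Xi=\mathbb E\sum_t\langle A_tx^*-x^*,y_t\rangle$ be the cost of rerouting the comparator. Lemmas 6 and 7 with $\eta=s/\sqrt T$ give
$$\Xi\le\frac{30\Psi}\eta+\mathbb E\sum_t\Big(\frac{8\eta\Psi}{\delta_1}\sqrt{\alpha_t}-\lambda\alpha_t\Big)\le\frac{30\Psi}\eta+\frac{16\eta^2\Psi^2T}{\delta_1^2\lambda}=\frac{46R}s .$$
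Taking $\eta=1/(s\sqrt T)$ instead gives $\mathbb E\sum_t|\Gamma^\pm_t|\le38sR$.

The regret equals $\Xi$ plus the regret against the paths $A_tx^*$, which we split by type of round.

- Main rounds contribute at most $CR/s$, by Lemmas 5 and 8.
- Posterior exploration plays $\frac12(A_t+I)q_t$ on average. It contributes $-\frac{\delta_1}2(\mathbb E\sum_t\Gamma_t^++\Xi)\le19R/s-\frac{\delta_1}2\Xi$.
- Uniform exploration contributes $\delta_2\,\mathbb E\sum_t\big[\langle A_t\mu-A_tq_t,p_t\rangle-\frac12(\Gamma_t^++\Gamma_t^-)\big]$. By Lemma 6 this is at most $\delta_2(h\lambda T+38sR)\le39R/s$.

The total is at most $CR/s+(1-\delta_1/2)\Xi\le CR/s$. ∎

**Corollary 10.** There is a constant $C_0$ such that, whenever $h\ge2$ and $m\ge C_0^h$, some series-parallel DAG of depth $h$ with at most $m$ edges satisfies
$$\mathfrak R_T^{\rm ad}\ge(\log m/h)^{h/500}\,\mathfrak R_T^{\rm ob}\qquad\text{for all }T\ge m^2 .$$
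For $h=\lfloor\log m/\log C_0\rfloor$, the factor is $m^{\Omega(1)}$.

*Proof.* Take $d=h-1$, and let $k$ be the largest power of $2^{100}$ not exceeding $\log m/(2h)$. Then $\Psi\le|E|\le2^{2kd}\le m$. For large $C_0$ we have $k\ge(\log m/h)^{1/2}$, so $k^{d/100}\ge(\log m/h)^{h/400}$. The slack in the exponent absorbs the constants of Theorem 9. ∎

## 4 Large Gaps Require Deep Nesting

Now let $G$ be any series-parallel DAG with at most $m$ edges and depth $1\le h\le\log m$. The analysis of multi-task bandits in [12] extends to give the following bound, proved in Appendix D.

**Lemma 11.** $\mathfrak R_T^{\rm ad}(G)\le Ch\log m\cdot\Psi(G)\sqrt T$.

We nearly match it with i.i.d. losses. We work first with Gaussian queries and with gains $\theta=-y$, and we write $V$ for the largest gain of a route.

Two priors are *$(N,\epsilon)$-indistinguishable* if, for every adaptive tester whose queries have total precision at most $N$, the two transcript laws are within total variation $\epsilon$. Scaling the gains by $a$ divides $N$ by $a^2$. All our priors are finitely supported. Set
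$$D=\lceil12\log m\rceil,\qquad K=16D^2,\qquad\beta=1/(32K).$$
For an option $c$, put $\epsilon_c=4^{\mathrm{depth}(c)}|E(c)|2^{-D}\le2^{-9}$.

Call $c$ a *$\psi$-safe* if it carries $(\psi^2,\epsilon_c)$-indistinguishable priors $P_0,P_1$ with
$$P_0(V\le0.1)\ge1-\epsilon_c,\qquad P_1(V\le1.1)\ge1-\epsilon_c,\qquad P_1(V\ge0.9)\ge0.93 .$$
Thus a safe hides a bit that affects its value. A *family* is a nonempty set of $\psi_i$-safes $c_i$ such that no route meets two of them. Its *norm* is $(\sum_i\psi_i^2)^{1/2}$.

**Lemma 12.** There are distributions $\nu_0$ on $[-K,0]$ and $\nu_1$ on $[-K,0]\cup\{1\}$ with the same first $D$ moments and with $\nu_1(\{1\})\ge0.93$. Consequently, an edge is a $1/(2K)$-safe.

*Proof.* If a polynomial of degree at most $D$ is bounded by 1 on $[-K,0]$, its absolute value at 1 is at most $\mathsf T_D(1+2/K)\le\cosh\frac12<1.13$. By finite-dimensional duality, evaluation at 1 is represented on these polynomials by a finitely supported signed measure $\sigma$ on $[-K,0]$, with $|\sigma^+|+|\sigma^-|\le1.13$. Also $|\sigma^+|-|\sigma^-|=1$. Take $\nu_0=\sigma^+/|\sigma^+|$ and $\nu_1=(\delta_{\{1\}}+\sigma^-)/|\sigma^+|$.

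A tester with budget $N$ can be simulated from a Brownian motion with drift $\theta$ on $[0,N]$, whose endpoint is sufficient. For $N=1/(2K)^2$, we thus compare two mixtures of $\mathcal N(u,1)$ with $|u|\le\frac12$. The density of $\mathcal N(u,1)$ relative to $\mathcal N(0,1)$ is $\sum_ju^j\mathrm{He}_j/j!$, and $\mathbb E|\mathrm{He}_j|\le\sqrt{j!}$. The terms with $j\le D$ cancel, so the distance is at most $\sum_{j>D}2^{-j}=2^{-D}$. ∎

**Lemma 13.** Suppose a fork contains a family of norm $\phi$ that avoids one of its options. Put $\epsilon'=2\sum_i\epsilon_{c_i}+2^{-D}\le0.01$. There are $(\beta\phi^2,\epsilon')$-indistinguishable priors $Q_0,Q_1$, with zero gains outside the family, such that
$$Q_0(V\le0.1)\ge0.9,\qquad Q_1(V\ge0.9)\ge0.9,\qquad Q_b(0\le V\le1.1)\ge1-\epsilon'\quad(b=0,1).$$

*Proof.* Put $a_i=\psi_i^2/\phi^2$. To sample from $Q_b$, draw $\zeta\sim\nu_{1-b}$ and set $z=4(1-\zeta)\le8K$. Given $z$, draw independent bits $b_i$, each equal to 1 with probability $1-e^{-za_i}$. Fill safe $i$ from its prior $P_{b_i}$.

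Under $Q_0$, we have $z=0$ with probability at least 0.93. Under $Q_1$, we always have $z\ge4$, so some bit is 1 with probability at least 0.98. The avoided option ensures $V\ge0$. The three probability bounds follow.

For indistinguishability, say that safe $i$ *opens* at the first query that would take the precision spent on it above $\psi_i^2$. Just before answering that query, resample its gains from their posterior under $P_{b_i}$, given its previous answers. This does not change the law of the transcript.

Now change the safes one at a time, so that before opening they answer with gains drawn from $P_0$, whatever $b_i$ is. Given the bits, the rest of the system up to the opening of safe $i$ is a tester with budget $\psi_i^2$. Everything afterwards is the same randomized function of that tester's transcript. Each change therefore costs at most $\epsilon_{c_i}$.

In the resulting system, $b_i$ is read only if safe $i$ opens. The opened safes have $\sum a_i\le\beta$. Their bits can be generated from a Poisson process of rate $z$ on $[0,\beta]$, by checking whether the next unused interval of length $a_i$ contains a point.

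The total count is sufficient, and it is Poisson with mean $u=\beta z\le\frac14$. In the power series of its probability mass function, the coefficient of $u^j$ has $\ell_1$-norm $2^j/j!$. The first $D$ moments of $u$ agree under the two priors, so the two mixtures are within $2^{-D}$. ∎

**Lemma 14.** Every option $c$ of depth at most $j$ contains a family of norm at least $\Psi(c)/\big(2K(300D)^j\big)$.

*Proof.* We use induction, starting from Lemma 12. In each fork $v$ of $c$, discard the option with the least $\Psi$, and unite the families of the other options. This gives a family of norm
$$\phi_v\ge\frac{\Psi(v)}{2\sqrt2K(300D)^{j-1}}.\tag{1}$$
Put $\Phi=\sum_v\phi_v$. It suffices to find a family of norm $\Phi/(200D)$. If some $\phi_v$ is this large, we are done.

Otherwise, we show that $c$ is itself a safe. For $b\in\{0,1\}$, fill the forks independently from their priors $Q_b$. Let $V_v$ be the value of fork $v$, and put
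$$e_b=\sum_v\phi_v\,\mathbb E_b\min(V_v,1.1).$$
By Lemma 13, $g:=e_1-e_0\ge(0.81-0.2)\Phi\ge0.6\Phi$. Scale fork $v$ by $\phi_v/g$ and shift all routes by $-e_0/g$. This defines $P_b$.

Since $\sum_v\phi_v^2\le\Phi^2/(200D)$, Hoeffding's inequality shows that $\sum_v\phi_v\min(V_v,1.1)$ is within $0.06\Phi$ of $e_b$, except with probability $2e^{-1.1D}\le2^{-D}$. Hence $|V-b|\le0.1$ under $P_b$, except with probability $\sum_v\epsilon'_v+2^{-D}\le\epsilon_c$.

Switching the forks one at a time shows that $P_0$ and $P_1$ are $(\beta g^2,\epsilon_c)$-indistinguishable. Finally, $\sqrt\beta\,g\ge\Phi/(200D)$. ∎

**Theorem 15.** For every series-parallel DAG $G$ with at most $m$ edges and depth $1\le h\le\log m$, and for all sufficiently large $T$,
$$\mathfrak R^{\rm iid}_T\ge\frac{\Psi(G)\sqrt T}{(C\log m)^{h+2}},\qquad\text{and hence}\qquad\mathfrak R^{\rm ad}_T\le(C\log m)^{h+3}\,\mathfrak R_T^{\rm iid}.$$

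*Proof.* Each outermost fork $v$ has a family that satisfies (1) with $j=h$ and avoids some option $c_v$. Independently for each $v$, fill the fork from $Q_0$ or $Q_1$ with equal probability. Give every route through $c_v$ the gain $\frac12$. Then scale the fork by $a_v=\phi_v\sqrt{\beta/T}$.

Consider a learner making $T$ queries of precision 1. Its regret in mean gains is a sum over these forks. Let $f$ be the fraction of rounds it spends in $c_v$. By indistinguishability, $\mathbb E_1f\ge\mathbb E_0f-0.01$.

If the sample from Lemma 13 has $V\ge0.9$, each round in $c_v$ costs at least $0.4a_v$. If it has $V\le0.1$, each round outside $c_v$ does. So fork $v$ contributes at least
$$0.2a_vT\big[(\mathbb E_1f-0.1)+(1-\mathbb E_0f-0.1)\big]\ge0.15\,\phi_v\sqrt{\beta T}.$$
By (1), the sum over $v$ has the claimed order.

It remains to pass to bounded losses. Feed a bandit learner the negated sign of each Gaussian answer. All gains are $O_G(T^{-1/2})$, so this sign has mean $-\sqrt{2/\pi}\langle x,\theta\rangle+O_G(T^{-3/2})$. For large $T$, Lemma B.1 gives i.i.d. losses with values $\pm1$ and means exactly $-\sqrt{2/\pi}\langle x,\theta\rangle$.

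The two transcripts are within total variation $O_G(T^{-1/2})$, and the regret of any transcript in mean gains is $O_G(\sqrt T)$. The bound therefore transfers, up to the factor $\sqrt{2/\pi}$ and an additive $O_G(1)$. The second claim follows from Lemma 11. ∎

## 5 Applications

**Extensive-form games.** In the model of [12], the learner picks actions at decision nodes, and the adversary picks actions at observation nodes and losses at terminal nodes. The learner sees only the loss it incurs. Decision nodes correspond to forks, observation nodes to options, and terminal nodes to edges.

Every move of the adversary gives an admissible loss vector, so our upper bounds apply. Every loss vector produced by Lemma B.1 is such a move, so our lower bounds apply too. Hence Corollary 10 and Theorem 15 hold for games with at most $m$ terminal nodes in which the learner moves at most $h$ times per play. With boundedly many moves, an adaptive opponent is worth only a polylogarithmic factor at long horizons. With $\Theta(\log m)$ moves, it can be worth a polynomial factor.

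**Linear versus sublinear regret, efficiently.** Fix $k$, let $d$ grow, and take $T=\Psi^2$. In Algorithm 1, replace (F1) by the efficient learner of [12]. On a graph whose paths all have $L$ edges, that learner has regret $O(\sqrt{L|E|T\log(|E|/\delta)})$ with probability $1-\delta$. With $\delta=1/T$ the logarithm is $O_k(s)$, so Lemma 5 still holds.

The other steps take polynomially many arithmetic and sampling operations. We obtain an efficient learner with regret $O(T^{1-c})$ against every oblivious adversary, for a constant $c>0$. On the same graph and at the same horizon, an adaptive adversary forces regret $T/20$ on every learner.

## 6 Conclusion and Future Work

Adaptive and oblivious adversaries are equally hard on the worst DAG of a given size, up to logarithms, but they can be polynomially far apart on a particular DAG. Among series-parallel graphs, each level of nesting can multiply the gap by a power of a logarithm, and no faster growth is possible.

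Three questions remain. What is the largest exponent of the gap? Can the long-horizon learner be made efficient? Is the gap polynomial on the grid, or on the complete binary game tree?

## References

1. J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
2. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.
3. F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.
4. A. Beskos, G. Roberts. Exact simulation of diffusions. *Ann. Appl. Probab.*, 2005.
5. A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.
6. S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
7. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
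8. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
9. S. Ito, K. Jamieson, H. Luo, A. Maiti, T. Tsuchiya. Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. arXiv:2510.17103.
10. T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
11. T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
12. A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461.
13. A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
14. A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.
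15. G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
16. N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
17. J. Qian, C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
18. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
19. Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
20. J. Zimmert, T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.
21. The price of recovery in linear bandits under predictable drift. arXiv:2612.50364.

## A Related Works

**Adaptive versus oblivious adversaries.** Bacchiocchi et al. [3] obtain their logarithmic gap by withdrawing an arm's advantage once it has been played often. Separations are also known for adaptively chosen action sets [10] and for simultaneous static and dynamic guarantees [17]. We keep the action set fixed and use ordinary regret. Centering losses at a posterior mean, as in Lemma 1, also appears in [21].

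**Value estimation.** The closest works are [13, 14], both in the stochastic setting. Meisami [14] combines the moment matching of Cai and Low [7] with a coordinate-by-coordinate hybrid argument on the hypercube. Section 4 builds a nested version of that argument. Its Poisson step resembles the support-size lower bound of Wu and Yang [19], and safes are in the spirit of bounded indistinguishability [5]. The Chebyshev approximation of OR is classical [16], and [19] uses the same polynomials for estimation.

**Bayesian analysis.** Lemma 7 follows the information-ratio method [18], with the square-root potential of [11].

## B Technical Lemmas

**Lemma B.1.** For every admissible $\theta$ on a series-parallel DAG, there is a random $y$ such that every path satisfies $\langle x,y\rangle\in\{\pm1\}$ and $\mathbb E\langle x,y\rangle=\langle x,\theta\rangle$.

*Proof.* On an edge, use a random sign. On a fork, recurse on each option.

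On an option whose forks have smallest and largest route losses $a_j$ and $b_j$, choose probabilities $p_j\ge(b_j-a_j)/2$ that sum to 1. The intervals $[-p_j-a_j,\ p_j-b_j]$ are nonempty, and their sum contains 0. So there are shifts, summing to zero, that move the route losses of each fork $j$ into $[-p_j,p_j]$.

Pick one fork $j$ with probability $p_j$, and recurse on its shifted losses divided by $p_j$. Give the other forks loss zero. ∎

The next lemma is the estimator identity of [12, Lemma 1], in the form used by [9], restricted to one option.

**Lemma B.2.** Sample $x$ from a flow $q$, and fix an option $c$ with $q[c]>0$. Put $\chi^c_c(x)=x[c]/q[c]$. For each other option $a$ inside $c$ with $q[a]>0$ and parent fork $v$, put $\chi_a^c(x)=x[a]/q[a]-x[v]/q[v]$. Then $|\chi^c_a|\le1/q[a]$ and $\mathbb E(\chi_a^c)^2\le1/q[a]$. For every $y$, and every flow $u$ supported where $q$ is positive,
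$$\langle u|_c,y\rangle=\mathbb E\Big[\langle x|_c,y\rangle\sum_{a\subseteq c}u[a]\chi_a^c(x)\Big].$$

*Proof.* The two bounds follow by direct computation. For the identity, assume by linearity that $u$ is a path. Both sides vanish unless it crosses $c$.

Put $\bar y_F=\mathbb E[\langle x|_F,y\rangle\mid x[F]=1]$. The term $a=c$ contributes $\bar y_c$. Each other option $a$ on $u$ contributes $\bar y_a-\bar y_v$, because once $x$ enters $v$, its route there is independent of the rest. Unless $a$ is an edge, $\bar y_a$ is the sum of $\bar y_{v'}$ over the forks $v'$ of $a$. So the sum telescopes to $\langle u|_c,y\rangle$. ∎

**Lemma B.3.** Suppose each of $j\ge2$ graphs has a scheme of cost $\kappa$ and size $Q$. With cost $C\kappa\log j/\epsilon^2$ and size $CQ\log j$ per graph, one can make the expected largest squared error at most $\epsilon^2$.

*Proof.* Take the median of $r$ independent runs, where $r$ is the least odd integer with $r\ge\max(3,\log j)$. For $z\ge4$, the probability that some median errs by more than $z$ is at most $j2^rz^{-r}\le(4/z)^3$. Integration bounds the expected largest squared error by 48. Now rescale. ∎

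The next lemma uses the Poisson coin of [4].

**Lemma B.4.** Let $\delta\le\frac12$. From $C(\rho+\ln(1/\delta))$ independent signs of unknown mean $u$, one can generate $\mathcal N(u,1/\rho)$ up to total variation $\delta$.

*Proof.* In one trial, draw $z$ with density proportional to $e^{-z^2/2+|z|}$, and draw $P\sim\mathrm{Poisson}(2|z|)$. Accept $z$ if the next $P$ signs all equal $\operatorname{sign}z$. Given $z$, this has probability $e^{uz-|z|}$, so an accepted $z$ is exactly $\mathcal N(u,1)$.

A trial succeeds with probability at least $1/(2\sqrt e)$, and $\mathbb Ee^P$ is a finite absolute constant. By two Chernoff bounds, the stated supply yields $\lceil\rho\rceil$ acceptances except with probability $\delta$. Average them and add the missing variance. ∎

**Lemma B.5.** Fix admissible $y_1,\dots,y_\tau$ with average $\bar y$, and paths $x_1,\dots,x_N$ with $N\le\tau/2$. Play the paths in uniformly random distinct rounds $t_1,\dots,t_N$. Their coins are within total variation $N/\tau$ of independent signs with means $\langle x_i,\bar y\rangle/2$.

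*Proof.* Given $t_1,\dots,t_{i-1}$ and the first $i-1$ coins, the mean of coin $i$ differs from its target by
$$\Delta_i=-\frac{\sum_{l<i}\langle x_i,y_{t_l}-\bar y\rangle}{2(\tau-i+1)} .$$
The numerator has mean zero and variance at most $i-1$, so $\mathbb E\Delta_i^2\le(i-1)/\tau^2$. By the chain rule and convexity, the KL divergence is at most $\frac43\sum_i\mathbb E\Delta_i^2\le N^2/\tau^2$. Apply Pinsker's inequality. ∎

## C Omitted Details from Section 3.4

Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. In an exploration round, $x$ is the sampled path and $\omega_t$ is the coin of the observed loss.

**Proof of Lemma 7.** Let $\mathbb 1_t$ indicate posterior exploration, and use Lemma B.2 with the flow $q_t$. We omit options with $q_t[a]=0$, which $x^*$ almost surely avoids. Define
$$\zeta_t^+[a]=\frac{4\cdot\mathbb 1_t}{\delta_1}\,\omega_t\chi_a^G(x),\qquad \zeta_t^-[a]=\frac{4\cdot\mathbb 1_t}{\delta_1}\,\sigma_c\omega_t\chi^c_a(x)\quad(a\subseteq c\in\mathcal D_t),$$
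and set $\zeta_t^-[a]=0$ for all other options.

Given $x$, $y$ and $\mathcal F_{t-1}$, the coin $\omega_t$ has mean $\frac14\langle(A_t+I)x,y_t\rangle$, and $\sigma_c\omega_t$ has mean $\frac14\langle x[c]g_c-x|_c,y_t\rangle$. The latter is linear in $x|_c$. Lemma B.2 therefore gives, for $u\in\{x^*,q_t\}$,
$$\mathbb E\Big[\sum_au[a]\zeta_t^\pm[a]\ \Big|\ \mathcal F_{t-1},y\Big]=\langle(A_t\pm I)u,y_t\rangle,\qquad\mathbb E_t\,\zeta_t^\pm[a]^2\le\frac{16}{\delta_1q_t[a]} .$$
Since $\zeta_t^\pm$ is $\mathcal F_t$-measurable, the tower rule yields
$$\Gamma_t^\pm=\mathbb E_t\sum_a(q_{t+1}[a]-q_t[a])\zeta_t^\pm[a].$$

Coin likelihoods lie in $[\frac14,\frac34]$, so Bayes' rule gives $q_{t+1}\le3q_t$. For $0\le q'\le3q$,
$$\sqrt q+\frac{q'-q}{2\sqrt q}-\sqrt{q'}=\frac{(q'-q)^2}{2\sqrt q(\sqrt q+\sqrt{q'})^2}\ge\frac{(q'-q)^2}{15q^{3/2}} .$$
Combine this with $|(q'-q)\zeta|\le(q'-q)^2/(\eta q^{3/2})+\eta q^{3/2}\zeta^2/4$ and the fact that $q_t$ is a martingale. We obtain
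$$|\Gamma_t^\pm|\le\frac{15}\eta\sum_a\mathbb E_t\Big[\sqrt{q_t[a]}-\sqrt{q_{t+1}[a]}\Big]+\frac{4\eta}{\delta_1}\sum_{a\in\mathcal C_t^\pm}\sqrt{q_t[a]},$$
where $\mathcal C_t^+$ contains all options and $\mathcal C_t^-$ contains the options $a\subseteq c$ with $c\in\mathcal D_t$.

There are at most $2LW$ options. The total flow through those in $\mathcal C_t^+$ is at most $2L$, and through those in $\mathcal C_t^-$ it is at most $2L\alpha_t$. By Cauchy–Schwarz, the last sum is at most $2\Psi$ and $2\Psi\sqrt{\alpha_t}$, respectively. The first sum telescopes over $t$, in expectation, to at most $2\Psi$. ∎

**Proof of Lemma 8.** Use Lemma B.2 with the flow $\mu$, and put $\mathsf K(u,x)=\sum_au[a]\chi^G_a(x)$. Since $\mu[a]\ge1/W$, we have $|\mathsf K|\le2LW$. Applying the lemma to the linear function $\mathsf K(u,\cdot)$ gives $\mathbb E\,\mathsf K(u,x)^2=\mathsf K(u,u)\le2LW$.

Let $\pi=1-\delta_1-\delta_2$ and $\nu=LW/\delta_2$. For a fixed flow $u$, define
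$$f_t(u)=\frac{2\pi}{\delta_2}\mathbb 1[t\text{ is uniform}]\,\omega_t\mathsf K(u,x),$$
$$e_t^1(u)=\langle u,\tilde y_t\rangle-f_t(u),\qquad e_t^2(u)=f_t(u)-\pi\langle A_tu,p_t\rangle .$$
Given $y$ and $\mathcal F_{t-1}$, both $\langle u,\tilde y_t\rangle$ and $f_t(u)$ have mean $\pi\langle A_tu,y_t\rangle$. Thus $e_t^1(u)$ is a martingale difference for the filtration $\sigma(y,\mathcal F_t)$, and $e_t^2(u)$ is one for $\mathcal F_t$. Each is bounded by $5\nu$ and has conditional variance at most $9\nu$.

Put $\vartheta=\bar\lambda/(9\nu)$. Since $\bar\lambda<1$, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ applies. It bounds the conditional mean of $e^{\pm\vartheta e_t^i(u)}$ by $e^{\vartheta\bar\lambda}$.

Fix $i$ and a sign, and let $Z_b(u)$ be the sum of $\pm e_t^i(u)$ over block $b$. Then $\exp\big(\vartheta(Z_b(u)-\bar\lambda\tau)_+\big)$ has conditional mean at most 2 at the start of the block. Multiplying over blocks and using Jensen's inequality, every fixed finite set $\mathcal U$ of flows satisfies
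$$\mathbb E\max_{u\in\mathcal U}\sum_b(Z_b(u)-\bar\lambda\tau)_+\le\frac{B+\ln|\mathcal U|}\vartheta.\tag{2}$$

By Lemma 6, $\pi\langle A_t(q-x^*),p_t\rangle\le h\lambda\le\bar\lambda$. So the block sum of $\langle q-x^*,\tilde y_t\rangle$ is at most $\bar\lambda\tau$ plus four sums of the form $Z_b$, two for $q$ and two for $x^*$. Recall that $\Lambda=5\bar\lambda\tau$. Apply (2) to each of the $n+1$ flows in $\mathcal Q$ separately, and to $\mathcal U=\mathcal X$. Since $(n+2)B\le L$,
$$\mathbb E\,\mathrm{Ex}(x^*)\le\frac2\vartheta\big((n+2)B+\ln|\mathcal X|\big)\le\frac{CsL^2W}{\delta_2\bar\lambda}=\frac{CR}s.\qquad∎$$

## D Omitted Details from Section 4

**Proof of Lemma 11.** We follow [12], with one coordinate $i$ for each of the at most $3m$ options and forks. Assume $T\ge4$, since the claim is otherwise trivial.

Let $\mu$ now be the flow that takes option $c$ of fork $v$ with probability $\Psi(c)^2/\Psi(v)^2$, and put $\Theta=(2h+1)\Psi(G)$. Every flow $q$ and every path $u$ satisfy
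$$\sum_i\sqrt{q[i]}\le\Theta,\qquad\sum_i\frac{u[i]}{\sqrt{\mu[i]}}\le\Theta .$$
Indeed, each of the at most $2h+1$ levels of the decomposition contributes at most $\Psi(G)$ to either sum. This follows by induction, using Cauchy–Schwarz at forks for the first sum and the definition of $\mu$ for the second.

In round $t$, sample $x_t$ from a flow $q_t$, and put $\tilde z_t[i]=(1\pm\ell_t)x_t[i]/q_t[i]$, with the plus sign for options and the minus sign for forks. Let $\bar z_t$ be its mean given the past and $y_t$. By Lemma B.2, $\sum_iu[i](\bar z_t[i]-1)=\langle u,y_t\rangle$ for every flow $u$.

Define $\hat z_t$ in the same way with denominators $q_t[i]+\gamma_i$, where $\gamma_i=\sqrt{\mu[i]/T}$. Choose $q_t$ by follow-the-regularized-leader on the losses $\hat z_t-\mathbf 1$, with regularizer $-2\sum_i\sqrt{q[i]}$ and rate $\eta=T^{-1/2}$. The expected regret has three parts.

*Regret on the estimates.* A coordinate with flow $q$ and loss $z\ge-1$ has stability term at most $\eta q^{3/2}z^2/(1+\eta\sqrt q\,z)\le2\eta q^{3/2}z^2$. Its conditional second moment is at most $5/q$. So this part is at most $2\Theta/\eta+10\eta T\Theta=12\Theta\sqrt T$.

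*The learner's bias.* We have $\mathbb E\sum_t\langle q_t,\bar z_t-\hat z_t\rangle\le2T\sum_i\gamma_i\le2\Theta\sqrt T$.

*The comparator's error.* Put $S_i=\sum_t(\hat z_t[i]-\bar z_t[i])$. For numerators in $[0,2]$, the implicit-exploration inequality ([15]; [12, Appendix C]) states that $\mathbb Ee^{\gamma_iS_i}\le1$. Hence $\mathbb E\max_i(\gamma_iS_i)_+\le\ln(1+3m)$, and so
$$\mathbb E\max_u\sum_iu[i]S_i\le\Theta\sqrt T\ln(1+3m).$$

Adding the three parts proves the lemma. ∎
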